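# Limits of Safeguarded Asynchronous Policy Iteration in Stochastic Linear-Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract—** Bertsekas and Yu made asynchronous policy iteration convergent by capping each policy evaluation with the result of the latest policy improvement. They also proposed to relax the cap with a diminishing stepsize $\gamma_t$. We determine how far these devices extend to stabilizable linear-quadratic problems with random jumps and positive definite costs. For nonincreasing stepsizes, the relaxed method is totally asynchronously convergent on this class if and only if $\sum_t\varphi^{-t}\ln(1/\gamma_t)=\infty$, where $\varphi$ is the golden ratio. Thus even exponential decay is too slow. The cap itself converges, but it does not preserve quadratic functions. We characterize its convergent quadratic substitutes among all time-invariant rules that use the local cost matrices computed since the latest improvement. When run synchronously on a deterministic regulator with an invertible system matrix, each of them reduces to value iteration from every positive definite start that violates $J^0\ge TJ^0$.

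## I. INTRODUCTION

Policy iteration in dynamic programming (DP) saves work by replacing most minimizations over the controls with cheaper evaluations of a fixed policy. In a distributed implementation, each processor does this for its own part of the state space, at its own pace, and with possibly outdated information. The method then needs a safeguard. We study how permissive that safeguard can be when the cost functions are quadratic.

Let $T$ be the DP mapping, let $J^*$ be its fixed point, and let $T_\mu$ be the mapping of a policy $\mu$. At time $t$, processor $i$ holds a local cost function $J_i^t$, a local policy $\mu_i^t$, and a record $V_i^t$. It has access to
$$J^{i,t}=\big(J_1^{\tau_{i1}(t)},\ldots,J_n^{\tau_{in}(t)}\big),\qquad 0\le\tau_{ij}(t)\le t,$$
where $t-\tau_{ij}(t)$ is a delay. It may stay idle or perform one of two operations:

(a) A *policy improvement* sets $J_i^{t+1}=V_i^{t+1}=(TJ^{i,t})_i$ and stores a minimizing policy in $\mu_i^{t+1}$.

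(b) A *policy evaluation* forms $J_i^{t+1}$ with the help of the trial function $W_i^t=(T_{\mu^t}J^{i,t})_i$. It keeps $V_i$ and $\mu_i$.

The natural method takes $J_i^{t+1}=W_i^t$. For finite discounted problems, Williams and Baird [WiB93] proved that it converges when $J^0\ge T_{\mu^0}J^0$, and that it can oscillate otherwise. Bertsekas and Yu [BeY10] removed this initial condition, for abstract monotone DP models, by using the pointwise cap
$$J_i^{t+1}=\min\{V_i^t,W_i^t\}.\tag{1.1}$$
Since the cap wastes evaluations that exceed $V_i^t$, they also proposed the interpolated update
$$J_i^{t+1}=\min\big\{W_i^t,\ (1-\gamma_t)V_i^t+\gamma_tW_i^t\big\},\qquad\gamma_t\in(0,1].\tag{1.2}$$
Their Prop. 5.1 shows that $\gamma_t\to0$ suffices under additional hypotheses, which include a bound on $T_\mu J$ that is uniform in $\mu$. The behavior of (1.2) in the generality of (1.1) was left unresolved there.

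Related safeguards have been developed for Q-learning [BeY12], stochastic shortest paths [YuB13], and Borel models, including those with unbounded nonnegative costs [YuB15]. The contractive theory is presented in [Ber22], Section 2.6. That theory does not cover linear-quadratic problems, where the policies generated may be destabilizing and have arbitrarily large gains.

The classical analyses of linear-quadratic policy iteration [Kle68], [Hew71], and of its version for jump systems [GaB95], are synchronous and use a stabilizing initialization. The recent paper [GCA27] gives divergent examples without an initial Bellman inequality, for a method that updates the policy by a gradient step. We know of no earlier necessary and sufficient conditions for asynchronous safeguards in this setting.

We consider linear systems with random jumps, one processor being assigned to each mode. The monotone theory of [BeY10] applies, so the cap (1.1) converges. Our purpose is to establish two limits on what can replace it.

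(a) *Interpolation has a doubly exponential stepsize threshold.* A nonincreasing sequence $\{\gamma_t\}$ makes (1.2) convergent on the whole class if and only if
$$\sum_{t=0}^\infty\varphi^{-t}\ln(1/\gamma_t)=\infty,\qquad\varphi=\frac{1+\sqrt5}{2}.\tag{1.3}$$
For example, $\gamma_t=\exp(-c^t)$ with $c>1$ works exactly when $c\ge\varphi$. A single two-dimensional problem, with three processors and delays of at most one step, defeats every sequence that violates (1.3).

(b) *A time-invariant quadratic safeguard must discard a first evaluation that exceeds the record in even one direction.* The minimum of two quadratic forms is generally not quadratic, so one would like a matrix version of (1.1). We characterize all convergent rules based on the record and the trial matrices computed since it was set. Consider a deterministic regulator with an invertible system matrix, updated without delays. From a positive definite start that violates $J^0\ge TJ^0$, every convergent rule discards every evaluation. In this sense, the initial condition of [WiB93] returns once the costs must be stored as matrices.

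Our counterexamples use the mechanism discovered in [WiB93]: a control is selected while its successor looks cheap, and is evaluated after that successor has become expensive. The new feature in (a) is that two errors are multiplied, which gives a Fibonacci recursion for their logarithms. The order-theoretic fact behind (b) is akin to Kadison's theorem that incomparable self-adjoint operators have no greatest lower bound [Kad51].

Sections II and III give the model, the assumptions, and a convergence lemma. Sections IV and V prove (a) and (b). Section VI shows that a time-varying acceptance test avoids both obstacles.

## II. A LINEAR-QUADRATIC MODEL

The state is a pair $(i,x)$, where $i$ is one of $n$ modes and $x\in\mathbb R^d$. A control $u\in\mathbb R^p$ costs $g_i(x,u)$ and leads to the state $(j,Ax+Bu)$. The triple $(j,A,B)$ is drawn from a finitely supported distribution that depends only on $i$. For nonnegative functions $J=(J_1,\ldots,J_n)$, define
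$$H_i(x,u,J)=g_i(x,u)+E_i\big\{J_j(Ax+Bu)\big\},$$
$$(TJ)_i(x)=\inf_uH_i(x,u,J),\qquad(T_\mu J)_i(x)=H_i\big(x,\mu_i(x),J\big).$$
Processor $i$ is responsible for mode $i$. We identify a quadratic form $x'Px$ with its symmetric matrix $P$, and write $\preceq$ for the semidefinite order.

For nonquadratic $J$ the infimum may not be attained. In that case an improvement records the infimum and selects any control whose value is at most twice as large. Such a control exists under the assumptions below. All our counterexamples have quadratic iterates and exact, unique minimizers.

**Example 2.1: (Overwriting a Random Coordinate)** There are three modes, numbered modulo 3, with $x\in\mathbb R^2$, scalar $u$, and $g_i(x,u)=|x|^2+u^2$. The next state is
$$\big(i-2,(x_1,u)\big)\quad\text{or}\quad\big(i-1,(u,x_2)\big),$$
each with probability $1/2$. For $J_i^*(x)=2|x|^2$ we have $H_i(x,u,J^*)=2|x|^2+3u^2$. Hence $TJ^*=J^*$, and the optimal control is $u=0$. □

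**Example 2.2: (Deterministic Periodic Regulator)** From $(i,x)$ the system moves to $(i+1,A_ix+B_iu)$, with modes numbered modulo $n$. The cost is $x'Q_ix+u'R_iu$, where $Q_i,R_i\succ0$. For positive definite matrices $P_1,\ldots,P_n$,
$$(TP)_i=Q_i+A_i'\big(P_{i+1}^{-1}+B_iR_i^{-1}B_i'\big)^{-1}A_i.\tag{2.1}$$
The case $n=1$ is the ordinary linear-quadratic regulator. □

Introducing a discount factor $\alpha$ and dividing $A$ and $B$ by $\sqrt\alpha$ leaves all quadratic iterates unchanged. Our counterexamples therefore have versions for every $\alpha\in(0,1)$.

## III. ASSUMPTIONS AND A CONVERGENCE LEMMA

**Assumption 3.1: (Positive Costs and Solvability)** *Each $g_i$ is a positive definite quadratic form in $(x,u)$. The mapping $T$ has a fixed point $J^*$ whose components are nonnegative quadratic forms.*

Given the first condition, the second holds whenever some linear policy has finite expected cost from every state. The quadratic functions $T^k0$ then increase to a fixed point. The components of $J^*$ are necessarily positive definite.

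**Assumption 3.2: (Initial Growth)** *For some $c>0$, we have $0\le J^0\le cJ^*$, $0\le V^0\le cJ^*$, and $|\mu_i^0(x)|\le c|x|$ for all $i$ and $x$.*

**Assumption 3.3: (Total Asynchronism)** *Every processor performs infinitely many improvements, and $\tau_{ij}(t)\to\infty$ for all $i,j$.*

Convergence is measured by
$$\|J-J^*\|=\sup_{i,\ x\ne0}\frac{|J_i(x)-J_i^*(x)|}{J_i^*(x)}.$$
In the counterexamples, even pointwise convergence will fail.

Let $h_i(x,u)=H_i(x,u,J^*)$. By positive definiteness, there is $\eta\in(0,1)$ such that $g_i\ge\eta h_i$ for all $i$. Put $\psi(c)=\eta+(1-\eta)c$. Since $H_i(\cdot,\cdot,cJ^*)=h_i+(c-1)(h_i-g_i)$, monotonicity gives
$$J\le cJ^*,\ \ c\ge1\quad\Longrightarrow\quad H_i(\cdot,\cdot,J)\le\psi(c)h_i,\tag{3.1}$$
$$J\ge cJ^*,\ \ 0\le c\le1\quad\Longrightarrow\quad H_i(\cdot,\cdot,J)\ge\psi(c)h_i.\tag{3.2}$$
Estimates of this kind are due to Lincoln and Rantzer [LiR06]. As $\min_uh_i(x,u)=J_i^*(x)$, they verify Assumption 3.1 of [BeY10], with lower function $0$ and upper function any $cJ^*$, $c\ge1$. We also note that
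$$\psi(M)\le(1-\eta/2)M,\qquad M\ge2.\tag{3.3}$$

The next lemma adapts the bounding argument of [Ber82] and [BeY10]. It covers the cap (1.1), with $\epsilon_t=0$.

**Lemma 3.1:** *Let Assumptions 3.1–3.3 hold, and let $\epsilon_t\ge0$ tend to zero. Suppose that every evaluation has the following properties:*

*(i) If $c\ge0$ and $cJ_i^*$ is a lower bound for $V_i^t$ and for all trial functions computed by processor $i$ since that record was set, then $J_i^{t+1}\ge cJ_i^*$.*

*(ii) $J_i^{t+1}\le(1+\epsilon_t)V_i^t+\epsilon_tJ_i^*$.*

*Then $\|J^t-J^*\|\to0$.*

**Proof:** By induction, each iterate is nonnegative and bounded by some multiple of $J^*$. Choose $t_0$ such that $\epsilon_t\le\eta/4$ for $t\ge t_0$. Choose $M\ge2$ such that $J^t\le MJ^*$ for $t\le t_0$ and $V^{t_0}\le\psi(M)J^*$. Improvements preserve both bounds by (3.1). Later evaluations also preserve them, since (3.3) gives
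$$\psi(M)+(\eta/4)\big(\psi(M)+1\big)\le M.$$

Let $b$ be the infimum of the numbers $c\ge1$ such that $J^t\le cJ^*$ for all large $t$. For $c>b$, eventually all delayed inputs obey this bound. After one further improvement by each processor, $V^t\le\psi(c)J^*$. Property (ii) then gives $b\le\psi(c)$. Letting $c\downarrow b$, we obtain $b=1$.

Similarly, suppose that $c\in[0,1]$ and $J^t\ge cJ^*$ eventually. Then (3.2) and (i) give $J^t\ge\psi(c)J^*$ eventually. Starting from $c=0$ and using $\psi^k(0)\to1$ completes the proof. **Q.E.D.**

## IV. THE STEPSIZE THRESHOLD FOR INTERPOLATION

For $\gamma_t\in(0,1]$, write
$$\ell_t=\ln(1/\gamma_t),\qquad\Lambda=\sum_{t=0}^\infty\varphi^{-t}\ell_t.$$

**Proposition 4.1:** *Consider the interpolated method (1.2).*

*(a) Suppose that $\Lambda<\infty$. In Example 2.1, there are quadratic initial costs, a linear initial policy, and a periodic schedule with delays at most 1, such that Assumptions 3.1–3.3 hold and*
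$$\max_i\ \max\big\{J_i^{t-1}(1,0),\,J_i^t(1,0)\big\}\ge\exp(\varphi^t),\qquad\forall\,t\ge1.$$

*(b) Suppose that $\Lambda=\infty$ and $\{\gamma_t\}$ is nonincreasing. Then $\|J^t-J^*\|\to0$ whenever Assumptions 3.1–3.3 hold.*

**Proof:** (a) Write $J_j(x)=2|x|^2+x'E_jx$, and call $E_j$ the error matrix. Then
$$H_i(x,u,J)=2|x|^2+3u^2+\tfrac12(x_1,u)E_{i-2}(x_1,u)'+\tfrac12(u,x_2)E_{i-1}(u,x_2)'.$$
For $S=\begin{pmatrix}a&y\\y&r\end{pmatrix}\succeq0$, define
$$\kappa(S)=-\frac{y}{6+r},\qquad D(S)=\operatorname{diag}\big(\kappa(S),1\big),\qquad U(S)=\frac12\operatorname{diag}\Big(a-\frac{y^2}{6+r},\,0\Big).$$
Note that $U(S)\succeq0$. The formula for $H_i$ gives three facts:

1. An improvement with inputs $(E_{i-2},E_{i-1})=(0,0)$ produces error $0$.
2. An improvement with inputs $(S,0)$ produces the policy $u=\kappa(S)x_1$ and the error $U(S)$.
3. A subsequent evaluation with inputs $(S,\bar S)$, where $\bar S\succeq0$, has $W=V+\frac12D(S)\bar SD(S)\succeq V$. Hence (1.2) produces a quadratic function, with error $U(S)+\frac{\gamma_t}{2}D(S)\bar SD(S)$.

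At time $t$ the processors act as follows. Processor numbers are taken modulo 3, and time $-1$ is read as time 0.

| Processor $i$ | Operation | $\tau_{i,i-2}(t)$ | $\tau_{i,i-1}(t)$ |
|---|---|---|---|
| $t$ | evaluation | $t-1$ | $t$ |
| $t+1$ | improvement | $t$ | $t-1$ |
| $t+2$ | improvement | $t-1$ | $t$ |

Take $V^0=J^0$, $\mu_i^0(x)=x_1$, and
$$E_0^0=E_1^0=0,\qquad E_2^0=\begin{pmatrix}Y^2&Y\\Y&1\end{pmatrix},\qquad Y=100e^\Lambda.$$

Let $S_t=E_{t+2}^t$. By induction, processor $t+2$ reads $(0,0)$ at time $t$, so $E_{t+1}^t=0$ for all $t$. Consequently processor $t+1$ reads $(S_t,0)$. For $t\ge1$, processor $t$ reads $(S_{t-1},S_t)$, having improved at time $t-1$ with inputs $(S_{t-1},0)$. At time 0, its trial function is $V_0^0+3x_1^2+\frac12x'S_0x$. Thus all $S_t$ are positive semidefinite, and
$$S_1=\gamma_0\big(\operatorname{diag}(3,0)+S_0/2\big),$$
$$S_{t+1}=U(S_{t-1})+\frac{\gamma_t}{2}D(S_{t-1})S_tD(S_{t-1}),\qquad t\ge1.$$

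Denote the entries of $S_t$ by $a_t,y_t,r_t$. We have $r_0=1$ and $r_{t+1}=\gamma_tr_t/2$, so $r_t\le1$. Also $y_1=\gamma_0Y/2$, and for $t\ge1$,
$$|y_{t+1}|=\frac{\gamma_t|y_t||y_{t-1}|}{2(6+r_{t-1})}\ge\frac{\gamma_t|y_t||y_{t-1}|}{14}.\tag{4.1}$$

Set $z_t=\ln(|y_t|/14)$ and $q_t=z_t+z_{t-1}/\varphi$. Then $z_{t+1}\ge z_t+z_{t-1}-\ell_t$. Since $1+1/\varphi=\varphi$,
$$q_1=\varphi z_0-\ln2-\ell_0,\qquad q_{t+1}\ge\varphi q_t-\ell_t.$$
By the choice of $Y$, it follows that
$$\varphi^{-t}q_t\ge z_0-(\ln2+\Lambda)/\varphi\ge1.$$
Hence $\max\{z_{t-1},z_t\}\ge\varphi^{t-1}$. Finally, semidefiniteness and $r_t\le1$ give $a_t\ge y_t^2\ge e^{2z_t}$. This proves (a), since $2\ge\varphi$.

(b) Let $K=4/\eta^2$. Starting from $M_{-1}=M_0\ge2$, define
$$M_{t+1}=M_t\max\{1,K\gamma_tM_{t-1}\}.$$
We claim that, if $M_0$ is large enough, then for all $t$,
$$J^t\le M_tJ^*,\qquad V^t\le\psi(M_t)J^*,\qquad h_i\big(x,\mu_i^t(x)\big)\le\frac2\eta M_{t-1}J_i^*(x).\tag{4.2}$$
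For $t=0$ this follows from Assumption 3.2. Suppose that it holds through time $t$. Since $M_t$ is nondecreasing, all inputs at time $t$ are bounded by $M_tJ^*$.

An improvement gives $J_i^{t+1}=V_i^{t+1}\le\psi(M_t)J_i^*$. Its policy satisfies
$$\eta h_i\big(x,\mu_i^{t+1}(x)\big)\le g_i\big(x,\mu_i^{t+1}(x)\big)\le2V_i^{t+1}(x)\le2M_tJ_i^*(x).$$
For an evaluation, (3.1) and (4.2) give $W_i^t\le(2/\eta)M_tM_{t-1}J_i^*$. Therefore, by (3.3),
$$J_i^{t+1}\le V_i^t+\gamma_tW_i^t\le M_t\Big(1-\frac\eta2+\frac\eta2K\gamma_tM_{t-1}\Big)J_i^*\le M_{t+1}J_i^*.$$
This proves (4.2).

We next show that $\{M_t\}$ is bounded. Now put $z_t=\ln(KM_t)>0$, so that
$$z_{t+1}=z_t+z_{t-1}-\min\{\ell_t,z_{t-1}\},\qquad z_{t-1}\le z_t\le2z_{t-1}.$$
If $\ell_t\ge z_t$ at some time, the sequence $\{z_t\}$ is constant from then on, because $\{\ell_t\}$ is nondecreasing. Otherwise $\ell_t<2z_{t-1}$ for all $t$, so $\min\{\ell_t,z_{t-1}\}\ge\ell_t/2$. With $q_t=z_t+z_{t-1}/\varphi$, we would obtain $q_{t+1}\le\varphi q_t-\ell_t/2$, and hence
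$$0<\varphi^{-t}q_t\le q_0-\frac1{2\varphi}\sum_{k<t}\varphi^{-k}\ell_k,\qquad\forall\,t.$$
This contradicts $\Lambda=\infty$.

Thus $M=\sup_tM_t$ is finite. Moreover, $\Lambda=\infty$ and monotonicity imply $\gamma_t\to0$. Property (ii) of Lemma 3.1 holds with $\epsilon_t=2M^2\gamma_t/\eta$. Property (i) holds because $J_i^{t+1}\ge\min\{V_i^t,W_i^t\}$. **Q.E.D.**

Part (a) includes the natural method, for which $\gamma_t\equiv1$ and $Y=100$. The constant $\varphi$ refers to the timing model of [BeY10], which allows simultaneous updates and delays. Neither feature is needed to defeat polynomial or exponential stepsizes.

**Proposition 4.2:** *There are a problem with nine modes and $d=2$, and a periodic schedule with one update at a time and no delays, that satisfy Assumptions 3.1 and 3.3 and have the following property. If $\sum_t\varphi^{-t}\ell_{7t+3}<\infty$, the iterates of (1.2) are unbounded for some quadratic initial costs and linear initial policy.*

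**Proof:** In Example 2.1, redirect each transition from mode $i$ to mode $j$ into a new relay mode $[i,j]$. The relay has cost $|x|^2+u^2$ and moves to $(j,x/\sqrt2)$. The fixed point is still $2|x|^2$ in every mode, and an improvement at $[i,j]$ produces the error $E_j/2$. Initialize the relay errors to zero.

With $(i,j,k)=(t,t+1,t+2)$ modulo 3, replace time $t$ of the previous schedule by seven updates, at
$$[i,k],\quad[j,k],\quad[k,j],\quad i,\quad[i,j],\quad j,\quad k.$$
The fourth is an evaluation and the others are improvements. Each original processor now reads exactly half of the error matrices prescribed by the table. Hence (4.1) becomes
$$|y_{t+1}|=\frac{\gamma_{7t+3}|y_t||y_{t-1}|}{4(12+r_{t-1})}\ge\frac{\gamma_{7t+3}|y_t||y_{t-1}|}{52},$$
with $y_0=Y$ and $y_1=\gamma_3Y/4$. The argument following (4.1) applies for large $Y$. **Q.E.D.**

## V. SAFEGUARDS THAT PRESERVE QUADRATIC COSTS

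Fix $d$. A *quadratic rule* $\Phi$ assigns a positive semidefinite matrix to each finite list $(V,W_1,\ldots,W_m)$, $m\ge1$, of positive definite $d\times d$ matrices. At its $m$th evaluation since the record $V$ was set, a processor adopts the cost matrix $\Phi(V,W_1,\ldots,W_m)$, where $W_1,\ldots,W_m$ are its successive trial matrices. No continuity or other regularity is required of $\Phi$.

From now on, $J^0$ is nonnegative and quadratic, $V^0$ is positive definite and quadratic, and $\mu^0$ is linear. These properties are preserved by the algorithm. We call $\Phi$ *safe* if $J^t\to J^*$ for all such initial conditions, all problems of state dimension $d$ satisfying Assumption 3.1, and all schedules satisfying Assumption 3.3.

**Proposition 5.1:**

*(a) A quadratic rule is safe if and only if, for every list,*
$$L\preceq\Phi(V,W_1,\ldots,W_m)\preceq V\tag{5.1}$$
*for every $L\succeq0$ that is a common lower bound of $V,W_1,\ldots,W_m$.*

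*(b) Every safe rule satisfies*
$$\Phi(V,W,\ldots,W)=V\qquad\text{whenever }W\not\preceq V.\tag{5.2}$$
*This remains true if convergence is required only for periodic schedules with one update at a time and no delays.*

For necessity, we build a network that presents an offending list to one processor repeatedly. Fix a list, and write $W_0=V$ and $F=\Phi(W_0,\ldots,W_m)$. The construction uses the following data:

- a matrix $\Pi\succ0$, a vector $\xi$, and a scalar $\beta\in(0,1)$, such that $\Delta=\beta\,\xi'(F-\Pi)\xi\ne0$;
- a quadratic form $G(x,u)$;
- finitely many nonnegative quadratic forms $N_c(x,u)$, not all zero, and sets $I_c\subset\{0,\ldots,m\}$.

Define
$$g=G-\frac{\xi'\Pi\xi}{|\Delta|}\sum_cN_c,\qquad G_k=G+\frac{\Delta}{|\Delta|}\sum_{c:\,k\in I_c}N_c.\tag{5.3}$$

**Lemma 5.1:** *Suppose that:*

*(1) $g$ is positive definite;*

*(2) $\min_uG(x,u)=x'\Pi x$;*

*(3) the policy $\mu$ that minimizes $G_0$ satisfies $G_k\big(x,\mu(x)\big)=x'W_kx$ for $k=0,\ldots,m$.*

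*Then $\Phi$ fails to converge for some problem and periodic schedule satisfying Assumptions 3.1 and 3.3. If every $I_c$ is an interval of integers, the schedule can have one update at a time and no delays.*

**Proof:** We use a central mode 0 and, for each $c$, a chain of three relay modes. Put $b=\beta^{1/3}$. A relay has cost $(1-b)x'\Pi x+|u|^2$ and maps $x$ to $\sqrt b\,x$. The third relay moves to the second, the second to the first, and the first to mode 0. Thus an improvement at a relay transforms the matrix $P$ that it reads into $\Pi+b(P-\Pi)$.

Let $P_c$ be the matrix held by the third relay of chain $c$. Give mode 0 the mapping
$$H_0(x,u,P)=g(x,u)+\frac1{|\Delta|}\sum_c(\xi'P_c\xi)\,N_c(x,u).$$
This belongs to the model of Section II. Indeed, write each $N_c/|\Delta|$ as a sum of squares of linear forms $\lambda_{cl}(x,u)$, with $K$ terms in all. For each term, move with probability $1/K$ to the third relay of chain $c$, with next vector $\sqrt K\,\lambda_{cl}(x,u)\xi$.

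When all $P_c$ equal $\Pi$, we have $H_0=G$. By (1) and (2), Assumption 3.1 holds with $J^*$ equal to $\Pi$ in every mode. Call chain $c$ *off* if $P_c=\Pi$, and *on* if $P_c=\Pi+\beta(F-\Pi)$. If the chains with $k\in I_c$ are on and the others are off, then $H_0=G_k$.

A period starts with processor 0 holding $F$ and all relays holding $\Pi$. Processor 0 first improves, obtaining $\Pi$. It then performs steps $k=0,\ldots,m$, where step 0 is an improvement and the others are evaluations. Before step $k$, improve the relays of each chain in order. The first relay reads this period's earlier value $F$ if $k\in I_c$, and this period's earlier value $\Pi$ otherwise.

By (3), processor 0 generates the given list and finishes with $F$. Pass the earlier value $\Pi$ through all chains once more, and repeat the period. The delays are bounded and every processor improves in each period. Yet $F\ne\Pi$ recurs forever.

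If the sets $I_c$ are intervals, the relays can supply the storage in place of the delays. At the start of a period, improve the first and then the second relay of each chain. Next improve processor 0, and then all first relays. The three relays of each chain now hold
$$\Pi,\qquad\Pi+b^2(F-\Pi),\qquad\Pi.$$
Just before the first step in $I_c$, improve the third relay, which turns the chain on. Just after the last step in $I_c$, improve the second and then the third relay, which restores $\Pi$ throughout the chain. If $I_c$ is empty, perform only these last two updates, before step 0. **Q.E.D.**

**Proof of Prop. 5.1:** (a) Condition (5.1) implies safety by Lemma 3.1, with $\epsilon_t=0$. Conversely, suppose that (5.1) fails for some list. We verify the hypotheses of Lemma 5.1, with $u\in\mathbb R^d$.

*Case 1: $F\not\preceq V$.* Choose $\xi$ such that $\xi'V\xi=1$ and $f=\xi'F\xi>1$. Choose $\beta,\delta\in(0,1)$ such that
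$$(1-\delta)\beta f>1,\qquad\delta V\prec W_k\quad(k=1,\ldots,m).$$
For small $\epsilon>0$, let $\Pi=\epsilon V$, so that $\Delta=\beta(f-\epsilon)>0$. Take $I_k=\{k\}$ for $k=0,\ldots,m$, and
$$G=\epsilon\,x'Vx+\frac{1-\epsilon}{\delta}\,u'Vu,\qquad N_0=\frac{1-\epsilon}{1-\delta}\,(x-u)'V(x-u),$$
$$N_k=\delta^{-2}\,u'\Big(W_k-\big(\epsilon+(1-\epsilon)\delta\big)V\Big)u,\qquad k\ge1.$$
The forms $N_k$ are nonnegative for small $\epsilon$, and (2) is immediate. The minimizer of $G_0=G+N_0$ is $u=\delta x$, and substitution gives (3). Finally, as $\epsilon\downarrow0$, the coefficients of $g(x/\sqrt\epsilon,u)$ converge to those of
$$\Big(1-\frac1{(1-\delta)\beta f}\Big)x'Vx+\frac1\delta\,u'Vu.$$
This form is positive definite, so (1) holds for small $\epsilon$.

*Case 2: $L\not\preceq F$ for a common lower bound $L\succeq0$.* We may assume $L\succ0$, by moving $L$ slightly toward a positive multiple of the identity that is also a common lower bound. Choose $\xi$ such that $\xi'L\xi=1$ and $f=\xi'F\xi<1$. Let $\mathcal Z$ be the set of distinct matrices in the list. For $\lambda>0$, set
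$$\Pi=(1+\lambda)L+\sum_{Z\in\mathcal Z}(Z-L),\qquad G=x'\Pi x+|u|^2.$$
Use the form $N_*=\lambda\,x'Lx$ with $I_*=\{0,\ldots,m\}$. For each $Z\in\mathcal Z$, use
$$N_Z=x'(Z-L)x,\qquad I_Z=\{k\mid W_k\ne Z\}.$$
With $\pi=\xi'\Pi\xi$, we have $\Delta=\beta(f-\pi)<0$. Then (5.3) gives $G_k=x'W_kx+|u|^2$, so (2) and (3) hold. Also $g=x'Qx+|u|^2$, where
$$Q=\Pi-\frac{\pi}{\beta(\pi-f)}(\Pi-L).$$
At $\beta=1$ this matrix equals $L-\frac{f}{\pi-f}(\Pi-L)$, which tends to $(1-f)L\succ0$ as $\lambda\to\infty$. Fixing a large $\lambda$ and then $\beta<1$ close to 1 gives (1).

(b) For a list $(V,W,\ldots,W)$, all sets $I_c$ used above are intervals. Hence (5.1) is necessary for this list even under the weaker convergence requirement.

If $W\not\preceq V$, then $V^{-1}\not\preceq W^{-1}$, so the open cone
$$\{v\mid v'W^{-1}v<v'V^{-1}v\}$$
is nonempty. Take $v$ in this cone, scaled so that $v'V^{-1}v=1$. By the Cauchy–Schwarz inequality, $vv'\preceq V$ and $vv'\preceq W$. Thus $vv'\preceq F\preceq V$. The two outer forms agree at $x=V^{-1}v$, so $x'(V-F)x=0$. A quadratic form that vanishes on a nonempty open set is zero, and therefore $F=V$. **Q.E.D.**

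For $d=m=1$, condition (5.1) permits the interval from $\min\{V,W\}$ to $V$. In higher dimensions, an incomparable trial matrix cannot be used even in the directions where it is lower. In particular, no safe rule agrees at an incomparable pair with the spectral minimum $V-(V-W)_+$, where $(\cdot)_+$ is the positive semidefinite part.

The resulting waste can last forever. The next proof uses the known fact that Riccati iteration preserves the inertia of its increments (cf. [MSK74]), in a simple form that we verify directly.

**Proposition 5.2:** *In Example 2.2, let every $A_i$ be invertible. Let the initial matrices $P_i^0\succ0$ satisfy $(TP^0)_i\not\preceq P_i^0$ for every $i$. Suppose that there are no delays, and that all processors improve at the same times, beginning at time 0. Then, under any safe rule, the cost matrices equal $T^kP^0$ from the $k$th improvement until the next, however many evaluations are performed.*

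**Proof:** Inversion reverses the semidefinite order, and invertible congruences preserve it. By (2.1), for positive definite $P$ and $\bar P$,
$$(TP)_i\preceq(T\bar P)_i\quad\Longleftrightarrow\quad P_{i+1}\preceq\bar P_{i+1}.$$
Hence $(T^{k+1}P^0)_i\not\preceq(T^kP^0)_i$ for all $i$ and $k$.

Suppose that the $k$th improvement gives $V=T^kP^0$ and a policy $\mu$. As long as no cost matrix has changed, every trial matrix of processor $i$ equals $W=(T_\mu V)_i\succeq(TV)_i$. Thus $W\not\preceq V_i$, and by (5.2) no cost matrix changes. The next improvement gives $T^{k+1}P^0$. **Q.E.D.**

For $n=1$, the hypothesis on $TP^0$ says exactly that no policy $\mu^0$ satisfies $J^0\ge T_{\mu^0}J^0$. This can happen for starts above the optimal matrix $P^*$ and arbitrarily close to it. To see this, let $\bar A$ be the optimal closed-loop matrix. Completing the square shows that $T(P^*+vv')-P^*$ is a positive multiple of $\bar A'vv'\bar A$. Hence $P^0=P^*+vv'$ qualifies whenever $\bar A'v$ is not a multiple of $v$.

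## VI. A TIME-VARYING ALTERNATIVE

The time invariance in Section V is essential. Consider the acceptance test
$$J_i^{t+1}=\begin{cases}W_i^t&\text{if }W_i^t\preceq(1+\epsilon_t)V_i^t,\\V_i^t&\text{otherwise.}\end{cases}\tag{6.1}$$
It preserves quadratic functions. Unlike (1.2), it limits the excess over the record however large the trial function is.

**Proposition 6.1:** *Let Assumptions 3.1 and 3.3 hold, with initial conditions as in Section V, and let $0<\epsilon_t\to0$. Then the method (6.1) satisfies $\|J^t-J^*\|\to0$. If also $\epsilon_t^{1/t}\to1$, and the delays and the gaps between each processor's improvements are bounded, then only finitely many evaluations are rejected.*

**Proof:** Convergence follows from Lemma 3.1. For the second assertion we use the second-order accuracy of policy improvement, as in [Hew71].

Let $J$ be quadratic, with $\|J-J^*\|\le\delta$ and $\delta$ small. The gain of its minimizing policy $\mu$ is within $O(\delta)$ of the optimal gain, since it depends smoothly on the matrices of $J$. As $h_i(x,\cdot)$ is quadratic and is minimized by the optimal control,
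$$J_i^*(x)\le h_i\big(x,\mu_i(x)\big)\le(1+C\delta^2)J_i^*(x),$$
where $C$ depends only on the problem.

Let $\bar\tau$ bound the delays and the gaps, and put $\delta_t=\sup_{s\ge t}\|J^s-J^*\|$. For large $t$, the record $V_i^t$ and all trial functions computed since it was set use inputs from times at least $t-2\bar\tau$. By (3.1) and (3.2), with $\delta=\delta_{t-2\bar\tau}$, they lie between
$$\psi(1-\delta)J_i^*\qquad\text{and}\qquad\psi(1+\delta)(1+C\delta^2)J_i^*.$$
For large $t$, their relative errors are therefore at most $(1-\eta/2)\delta$. Since $J_i^t$ is one of these functions, $\delta_t\le(1-\eta/2)\delta_{t-2\bar\tau}$. Thus $\delta_t$ decays geometrically, and eventually
$$W_i^t\preceq\frac{1+\delta}{1-\delta}\,V_i^t\preceq(1+\epsilon_t)V_i^t.$$
**Q.E.D.**

For instance, take $\epsilon_t=1/(t+1)$. The method then converges under total asynchronism, and it eventually coincides with the natural method when delays and gaps are bounded.

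## VII. CONCLUDING REMARKS

For linear-quadratic problems with random jumps, we have identified the nonincreasing stepsizes that make the interpolated method of [BeY10] convergent, and the quadratic rules that can replace its cap. In particular, the additional hypotheses in Prop. 5.1 of [BeY10] cannot be dropped, even for exponentially decaying stepsizes.

Several questions remain open. Our nonconvergent examples use random transitions, so we have not characterized the rules that are safe on deterministic problems alone. We have not found the exact threshold for nonmonotone stepsizes or for schedules without delays. Rules that retain information across improvements also lie outside Prop. 5.1.

## REFERENCES

[BeY10] Bertsekas, D. P., and Yu, H., 2010. "Distributed Asynchronous Policy Iteration in Dynamic Programming," *Proc. of Allerton Conf. on Communication, Control, and Computing*.

[BeY12] Bertsekas, D. P., and Yu, H., 2012. "Q-Learning and Enhanced Policy Iteration in Discounted Dynamic Programming," *Math. of Operations Research*, Vol. 37, pp. 66-94.

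[Ber82] Bertsekas, D. P., 1982. "Distributed Dynamic Programming," *IEEE Trans. on Automatic Control*, Vol. 27, pp. 610-616.

[Ber22] Bertsekas, D. P., 2022. *Abstract Dynamic Programming*, 3rd Edition, Athena Scientific, Belmont, MA.

[GaB95] Gajic, Z., and Borno, I., 1995. "Lyapunov Iterations for Optimal Control of Jump Linear Systems at Steady State," *IEEE Trans. on Automatic Control*, Vol. 40, pp. 1971-1975.

[GCA27] "Geometric Convergence of a Single-Loop Actor-Critic Iteration for Discrete-Time LQR," 2027. arXiv:2612.43293.

[Hew71] Hewer, G. A., 1971. "An Iterative Technique for the Computation of the Steady State Gains for the Discrete Optimal Regulator," *IEEE Trans. on Automatic Control*, Vol. 16, pp. 382-384.

[Kad51] Kadison, R. V., 1951. "Order Properties of Bounded Self-Adjoint Operators," *Proc. of the American Math. Society*, Vol. 2, pp. 505-510.

[Kle68] Kleinman, D. L., 1968. "On an Iterative Technique for Riccati Equation Computations," *IEEE Trans. on Automatic Control*, Vol. 13, pp. 114-115.

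[LiR06] Lincoln, B., and Rantzer, A., 2006. "Relaxing Dynamic Programming," *IEEE Trans. on Automatic Control*, Vol. 51, pp. 1249-1260.

[MSK74] Morf, M., Sidhu, G. S., and Kailath, T., 1974. "Some New Algorithms for Recursive Estimation in Constant, Linear, Discrete-Time Systems," *IEEE Trans. on Automatic Control*, Vol. 19, pp. 315-323.

[WiB93] Williams, R. J., and Baird, L. C., 1993. "Analysis of Some Incremental Variants of Policy Iteration: First Steps Toward Understanding Actor-Critic Learning Systems," Report NU-CCS-93-11, Northeastern University, Boston, MA.

[YuB13] Yu, H., and Bertsekas, D. P., 2013. "Q-Learning and Policy Iteration Algorithms for Stochastic Shortest Path Problems," *Annals of Operations Research*, Vol. 208, pp. 95-132.

[YuB15] Yu, H., and Bertsekas, D. P., 2015. "A Mixed Value and Policy Iteration Method for Stochastic Control with Universally Measurable Policies," *Math. of Operations Research*, Vol. 40, pp. 926-968.
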